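# Nonredundant Synthesis of Real Feedforward Networks: Which Dilations Admit a Well-Localized Real Wavelet Riesz Basis?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine the dilation stepsizes $a>1$ for which a single real-valued, well-localized mother wavelet can generate a Riesz basis of $L^2(\mathbb R)$. Such a wavelet exists if and only if $a$ is algebraic and its primitive minimal polynomial $P$ has two properties: $P(1)=\pm1$, and no three roots of $P$ modulo 2, repetitions allowed, have product 1. The wavelet may then be taken to be a finite sigmoidal network with real weights. For example, $\sqrt2$ and the positive root of $x^4-x-1$ are possible stepsizes, while the golden ratio and the real root of $x^3-x-1$ are not. The condition modulo 2 comes from real K-theory. We show that the K-theoretic obstruction is the only one by means of a synthesis procedure in the frequency domain.

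## 1 Introduction

Pati and Krishnaprasad [16] built an affine frame from three sigmoids and used it to fix the hidden layer of a feedforward network. They point out that the resulting networks need not be minimal, and they end by asking for frames that are as sparse as possible. A frame with no removable element is a Riesz basis. We ask for which dilation stepsizes a network with real weights can generate one.

For orthonormal bases the role of the stepsize is well understood (see [4]). Without localization, every stepsize is possible [10]. Auscher [1] constructed well-localized orthonormal wavelets for rational stepsizes, with a single generator when $a=1+1/q$. Following work of Chui and Shi [7], Bownik [2] answered a question of Daubechies by showing that none exist for irrational stepsizes. Related restrictions, including those of Lemarié-Rieusset for biorthogonal wavelets, are discussed in [3]. These results do not decide the question for Riesz bases, whose duals need not be wavelet systems.

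We give a complete answer for one real generator in one dimension. A dense set of irrational stepsizes turns out to be possible. Realness of the wavelet imposes a condition in characteristic 2, which involves *three* roots because the generator $\eta$ of $KO^{-1}(\mathrm{pt})$ satisfies $\eta^2\ne0$ and $\eta^3=0$.

Topological methods have been used before for wavelets [15] and Gabor systems [5]. Our condition $P(1)=\pm1$ is an instance of gap labelling [13, 8]. The synthesis borrows wavelet sets [10], Cuntz's cancellation argument [9] and Higman's linearization [12].

In Section 2 we state the main result, Theorem 2.1, and relate it to sigmoids. Section 3 derives the obstruction and computes it. Section 4 constructs a wavelet whenever the obstruction vanishes. A number-theoretic lemma is proved in Appendix A.

## 2 Affine Riesz Bases and Neural Networks

Let $\widehat f(\omega)=\int f(x)e^{-2\pi i\omega x}dx$ and $\psi_{mn}(x)=a^{n/2}\psi(a^nx-mb)$ for $m,n\in\mathbb Z$. We say that $(\psi,a,b)$ *generates a Riesz basis* if the synthesis operator $(c_{mn})\mapsto\sum c_{mn}\psi_{mn}$ is an isomorphism of $\ell^2(\mathbb Z^2)$ onto $L^2(\mathbb R)$.

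**Definition 2.1** *A function $\psi$ is well localized if $\widehat\psi$ is continuous and, for some $\delta>0$,*
$$\|\widehat\psi\|_\delta=\sup_{\omega\ne0}\frac{|\widehat\psi(\omega)|}{\min(|\omega|^\delta,|\omega|^{-1/2-\delta})}<\infty .$$

This class includes the Haar wavelet and all Schwartz functions of mean zero.

**Definition 2.2** *A number $a>1$ is feasible if it is algebraic and its primitive minimal polynomial $P\in\mathbb Z[x]$ satisfies:*

*(F1) $P(1)=\pm1$;*

*(F2) $\lambda\mu\nu\ne1$ for all roots $\lambda,\mu,\nu$ of $P$ in $\overline{\mathbb F}_2$, distinct or not.*

Condition (F1) says that $1/(a-1)$ is an algebraic integer.

**Theorem 2.1** *Let $a>1$, $b>0$ and $s(x)=(1+e^{-x})^{-1}$. The following are equivalent.*

1. *$a$ is feasible.*
2. *$(\psi,a,b)$ generates a Riesz basis for some real, well-localized $\psi$.*
3. *The same holds for some real $\psi$ with $\widehat\psi\in C_c^\infty(\mathbb R\setminus\{0\})$.*
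4. *The same holds for some finite network $\psi(x)=\sum_j c_j\,s(w_jx-I_j)$ with real weights and biases.*

| $a$ | $P$ | (F1) | (F2) | Real basis |
|---|---|---|---|---|
| $1+1/q$ | $qx-q-1$ | yes | yes | yes |
| $2^{1/r}$ | $x^r-2$ | yes | yes | yes |
| $\sqrt3$ | $x^2-3$ | no | no | no |
| $1.618\ldots$ | $x^2-x-1$ | yes | no | no |
| $1.324\ldots$ | $x^3-x-1$ | yes | no | no |
| $1.220\ldots$ | $x^4-x-1$ | yes | yes | yes |

Table 1: *Some dilation stepsizes ($q,r$ positive integers).*

**Remarks:**

(a) In the last line the roots modulo 2 are $\zeta,\zeta^2,\zeta^4,\zeta^8$, with $\zeta$ of order 15. No three of the exponents sum to a multiple of 15.

(b) Feasible numbers are dense in $(1,\infty)$. If $1/(a-1)\in2\mathbb Z[\sqrt2]$, then (F1) holds and $P\equiv1$ modulo 2.

Rescaling $\psi$ changes $b$ at will, so from now on $b=1$.

### 2.1 Riesz Bases From Sigmoids

The following is a perturbation argument of a familiar kind (cf. [17]).

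**Lemma 2.1** *Statements 2, 3 and 4 are equivalent.*

*Proof.* Let $g$ be well localized, and split $\widehat g$ into its restrictions $\widehat g_j$ to the bands $a^j\le|\omega|<a^{j+1}$. Different dilation levels of $g_j$ are orthogonal. Its synthesis operator therefore has norm at most $(2a^{j+1}+1)^{1/2}\sup|\widehat g_j|$. Summing over $j$ bounds the synthesis operator of $g$ by $C_{a,\delta}\|\widehat g\|_\delta$. Hence generating a Riesz basis is an open condition in each norm $\|\cdot\|_\delta$.

Symmetric truncation and mollification approximate $\widehat\psi$ in $\|\cdot\|_{\delta/2}$, so 2 implies 3.

Assume 3. Let $g$ be a dilate of the wavelet $s(x+2)-2s(x)+s(x-2)$ of [16], chosen so that $\widehat g\ne0$ on the support of $\widehat\psi$. Write $\widehat\psi=h\widehat g$ with $h\in C_c^\infty$. Fejér means of periodizations of $h$, with periods tending to infinity, give uniformly bounded trigonometric polynomials $h_k\to h$ locally uniformly. Their coefficients are real, so $h_k\widehat g$ is the transform of a real finite network. Since $\|(h_k-h)\widehat g\|_{1/2}\to0$, statement 4 follows.

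A finite network in $L^2(\mathbb R)$ is a Schwartz function. If it generates a frame, it has mean zero [11, Chapter 3]. Thus 4 implies 2. ∎

## 3 Analysis: An Obstruction From Dilations and Translations

We work in the frequency domain. Put $\Gamma=\mathbb Z[a,a^{-1}]$, let $M_\varphi$ be multiplication by $\varphi$, and define
$$T_\gamma f(\omega)=f(\omega-\gamma),\qquad Df(\omega)=a^{-1/2}f(\omega/a),\qquad Jf(\omega)=\overline{f(-\omega)} .$$
A function $\psi$ is real exactly when $J\widehat\psi=\widehat\psi$.

Let $\mathcal A$ be the norm-closed span of the operators $M_\varphi T_\gamma$, with $\varphi\in C_c(\mathbb R)$ and $\gamma\in\Gamma$. Its elements commuting with $J$ form a real C\*-algebra $\mathcal A_{\mathbb R}$. Conjugation by $D$ induces an automorphism $a_*$ of $K_0(\mathcal A_{\mathbb R})$.

Choose $u_0\in C_c(\mathbb R)$ real and even, with $u_0=1$ on $[-\frac14,\frac14]$ and $\sum_k|u_0(\omega+k)|^2=1$. Then
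$$\Pi=\sum_{k\in\mathbb Z}M_{u_0}T_kM_{u_0}\in\mathcal A_{\mathbb R}$$
is the projection onto $\{u_0c:c\in L^2(\mathbb R/\mathbb Z)\}$. It models one level of a wavelet system.

### 3.1 Adding One Level

**Lemma 3.1** *Statement 3 implies*
$$[\Pi]\in(a_*-1)K_0(\mathcal A_{\mathbb R}).\tag{1}$$

*Proof.* Let $u=\widehat\psi$, with Riesz bounds $A,B$. The frame operator of level $n$ is
$$S_n=D^n\Big(\sum_kM_uT_kM_{\bar u}\Big)D^{-n}\in\mathcal A_{\mathbb R}.$$
The spectrum of $S=\sum_nS_n$ lies in $[A,B]$, and that of $S_-=\sum_{n<0}S_n$ lies in $\{0\}\cup[A,B]$. Let $E$ be the projection onto the closed span of the levels $n<0$.

We first show that $E\in\mathcal A_{\mathbb R}$. Take a real polynomial $q$ with $q(0)=0$ and $|q-1|<\epsilon$ on $[A,B]$. Then $\|q(S_-)-E\|\le\epsilon$ and $\|q(S)-1\|\le\epsilon$. Let $0\le\chi\le1$ be an even continuous cutoff equal to 1 near 0. Since $u$ has compact support away from 0, we have $q(S_-)M_\chi=q(S)M_\chi$ when the support of $\chi$ is small enough. For the same reason $q(S_-)M_{1-\chi}$ involves only finitely many levels. Thus $E$ is within $2\epsilon$ of $M_\chi+q(S_-)M_{1-\chi}\in\mathcal A_{\mathbb R}$.

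Let $\Pi'$ be the projection onto level 0, and put $u_1=u/(\sum_k|u(\cdot+k)|^2)^{1/2}$. The partial isometry $\sum_kM_{u_1}T_kM_{u_0}\in\mathcal A_{\mathbb R}$ shows that $\Pi'$ is equivalent to $\Pi$.

By the Riesz property, $(1-E)\Pi'$ maps the range of $\Pi'$ isomorphically onto that of $DED^{-1}-E$. Its polar part lies in $\mathcal A_{\mathbb R}$. Therefore $a_*[E]-[E]=[\Pi]$. ∎

### 3.2 Computation of the Obstruction

We use two published results.

* **Connes' Thom isomorphism, in its real form** [8, 18]. For a real C\*-algebra $A$ with a continuous action of $\mathbb R$, there is an isomorphism $K_0(A\rtimes\mathbb R)\cong K_{-1}(A)$, natural for equivariant homomorphisms. It is also unchanged by positive rescaling of $\mathbb R$. To see this, apply naturality to $C([1,a],A)$, with the action run at speed $r$ over the point $r$.
* **Bott periodicity** [14]. The groups $KO^j(\mathrm{pt})$ for $j=1,0,-1,-2,-3$ are $0,\ \mathbb Z,\ (\mathbb Z/2)\eta,\ (\mathbb Z/2)\eta^2,\ 0$, where $\eta$ is the class of the Hopf map.

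**Lemma 3.2** *Condition (1) holds if and only if $a$ is feasible.*

*Proof.* The group $\mathbb R$ acts freely and minimally by translations on the compact dual $\widehat\Gamma$. The complex crossed product is therefore simple, and so $\mathcal A_{\mathbb R}=C(\widehat\Gamma,\mathbb R)\rtimes\mathbb R$. Hence
$$K_0(\mathcal A_{\mathbb R})\cong KO^1(\widehat\Gamma),$$
with $a_*$ induced by multiplication by $a$ on $\Gamma$.

Each $\gamma\in\Gamma$ is a map $\widehat\Gamma\to\mathbb T$. Let $\langle\gamma\rangle$ be the pullback of the generator $e$ of $KO^1(\mathbb T)=\mathbb Z$. Then $a_*\langle\gamma\rangle=\langle a\gamma\rangle$.

The projection $\Pi$ lies in the subalgebra $C(\mathbb T,\mathbb R)\rtimes\mathbb R$ obtained from $\mathbb Z\subset\Gamma$, whose $K_0$ is $KO^1(\mathbb T)=\mathbb Z$. It has rank one on each fibre $\ell^2(\omega+\mathbb Z)$, so it generates that group. By naturality, $[\Pi]=\pm\langle1\rangle$.

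The Hopf construction on the multiplication of $\mathbb T$ is the Hopf map, and $e^2=0$. Consequently
$$\langle\gamma+\gamma'\rangle=\langle\gamma\rangle+\langle\gamma'\rangle+\eta\langle\gamma\rangle\langle\gamma'\rangle,\qquad\langle\gamma\rangle^2=0.\tag{2}$$

Consider a subgroup of $\Gamma$ with basis $\gamma_1,\dots,\gamma_r$, and put $e_i=\langle\gamma_i\rangle$. Its dual torus is stably a wedge of spheres. The $KO$-theory of this torus is thus free over $KO^*(\mathrm{pt})$ on the products of distinct $e_i$. For $\gamma=\sum n_i\gamma_i$, equation (2) gives
$$\langle\gamma\rangle=\sum_in_ie_i+\eta\sum_{i<j}n_in_je_ie_j+\eta^2\sum_{i<j<k}n_in_jn_ke_ie_je_k.\tag{3}$$

So the classes $\langle\gamma\rangle$ span exactly the part of $KO^1$ with at most three factors $e_i$. The remaining terms form the kernel of restriction to the 3-skeleton. Both summands are natural under homomorphisms of tori. Passing to the direct limit, the span $\mathcal N$ of all $\langle\gamma\rangle$ has an $a_*$-invariant complement in $KO^1(\widehat\Gamma)$. Thus (1) is equivalent to
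$$\langle1\rangle\in(a_*-1)\mathcal N.\tag{4}$$

Note also that $\Gamma/(a-1)\Gamma$ is $\mathbb Z$ for transcendental $a$, and is $\mathbb Z/P(1)$ for algebraic $a$. Hence $a-1$ is a unit of $\Gamma$ exactly when $a$ is algebraic and (F1) holds.

*Suppose (4) holds.* By (3), $\langle\gamma\rangle\mapsto\gamma$ defines a homomorphism $\mathcal N\to\Gamma$. Therefore $1\in(a-1)\Gamma$, which gives (F1).

Suppose that roots $\lambda,\mu,\nu$ violate (F2). Sending $a$ to each of them defines three ring homomorphisms $\Gamma\to\overline{\mathbb F}_2$. Let $f$ be their pointwise product. In coordinates, $f$ is a polynomial of degree at most three in the $n_i$ modulo 2, with no constant term. By (3), $\langle\gamma\rangle\mapsto f(\gamma)$ defines a homomorphism on $\mathcal N$. It vanishes on $(a_*-1)\mathcal N$, because $f(a\gamma)=\lambda\mu\nu f(\gamma)=f(\gamma)$. But $f(1)=1$, contradicting (4).

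*Suppose $a$ is feasible.* Let $\mathcal N_3$ be the span of the classes $\eta^2\langle\gamma\rangle\langle\gamma'\rangle\langle\gamma''\rangle$. Let $\mathcal N_2$ be spanned by $\mathcal N_3$ and the classes $\eta\langle\gamma\rangle\langle\gamma'\rangle$. By (2), the groups $\mathcal N/\mathcal N_2$, $\mathcal N_2/\mathcal N_3$ and $\mathcal N_3$ are equivariant quotients of
$$\Gamma,\qquad(\Gamma/2\Gamma)^{\otimes2},\qquad(\Gamma/2\Gamma)^{\otimes3}.$$
On the first, $a_*-1$ is onto by (F1). The other two are finite-dimensional over $\mathbb F_2$, and the eigenvalues of $a_*$ on them are products $\lambda\mu$ and $\lambda\mu\nu$ of roots of $P$. None equals 1, by (F2), since $\sqrt\lambda$ is also a root and $\lambda\mu=\sqrt\lambda\sqrt\lambda\,\mu$. Hence $a_*-1$ maps $\mathcal N$ onto itself. ∎

Lemmas 2.1, 3.1 and 3.2 show that feasibility is necessary.

## 4 Synthesis of a Real Mother Wavelet

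Let $a$ be feasible, and put $v=1/(a-1)\in\Gamma$. We construct $u\in C_c(\mathbb R\setminus\{0\})$, with $Ju=u$, whose inverse transform generates a Riesz basis.

If $\theta$ is real and $\theta(z)^2+\theta(-z)^2=1$, then
$$\Theta(z)=\begin{pmatrix}\theta(z)&i\theta(-z)\\ \theta(-z)&-i\theta(z)\end{pmatrix}\tag{5}$$
is unitary. Place its rows at frequencies $w+z$ and $-w+z$, for $|z|<w$. Each column then defines an isometry commuting with $J$.

For rational $a$, the number $v$ is an integer and the Meyer-type construction applies (cf. [1]). For small $\epsilon$, let $\theta$ rise continuously from 0 to 1 on $[-\epsilon,\epsilon]$. For $|z|\le\epsilon$ set $u(v/2+z)=\theta(z)$ and $u(av/2+az)=i\theta(-z)$. Interpolate continuously with $|u|=1$ between these intervals, set $u=0$ at the other positive frequencies, and extend by $Ju=u$. Since $v$ and $av=v+1$ are integers, the synthesis operator splits into blocks (5) and unimodular scalars. It is therefore unitary.

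*For the rest of this section $a$ is irrational.*

### 4.1 The Synthesis Operator as a Matrix

Write $\mathcal H(X)=L^2(X;\ell^2(\mathbb Z))$, where $\mathbb Z$ records the level. The operators $M_\varphi,T_\gamma,J$ act componentwise. Put $(Uf)_k=Df_{k+1}$. The group $G$ of maps $g(\omega)=a^n\omega+\gamma$, with $\gamma\in\Gamma$, acts unitarily by $U_g=T_\gamma U^n$.

Let $W=\pm[w,aw)$ be a fundamental domain for dilation, and put $R=1_W\sum_nU^n$. The synthesis operator is unitarily equivalent to
$$V_u:\mathcal H(\mathbb R/\mathbb Z)\to\mathcal H(W),\qquad V_uc=R(uc).$$
Indeed, take Fourier series in $m$ and identify $f\in L^2(\mathbb R)$ with $(1_WD^{-k}f)_k$.

We regard $u(\omega)$ as a matrix entry in *column* $\omega+\mathbb Z$ and *row* $a^{\mathbb Z}\omega$. A row or column is *empty* if all its entries vanish. An entry is *plain* if it equals 1 and is the only nonzero entry in its row and its column. Plain entries map their columns unitarily onto their rows. Every change to $u$ will be accompanied by its mirror image, so that $Ju=u$ is preserved.

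A real number is *generic* if it is not in $\mathbb Q(a)$. No nonidentity element of $G$ fixes a generic point, and no element of $G$ sends one to its negative. A function is *regular* if it has compact support and is continuous except for finitely many jumps, all at generic points.

Let $\mathcal B$ be the closed span of the $M_\varphi U_g$ with $\varphi$ regular. Let $\mathcal B_{\mathbb R}$ be its part commuting with $J$. Then $\mathcal A_{\mathbb R}\subset\mathcal B_{\mathbb R}$.

### 4.2 Removing Jumps

**Lemma 4.1** *Let $u=Ju$ be regular and vanish near 0, and let $V_u$ be invertible. Then there is a continuous function with the same properties.*

*Proof.* We remove the jumps one orbit at a time. Let $x$ be a jump point. Let $g_1x,\dots,g_rx$ be the jump points in $Gx$, with jumps $\Delta_i$. Choose $W$, and a unit interval representing $\mathbb R/\mathbb Z$, with generic endpoints outside $\pm Gx$. Then $V_u$ and $V_u^{-1}$ lie in $\mathcal B$.

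On $\ell^2(G)$ define
$$\pi^\pm(M_\varphi)\delta_g=\varphi(gx\pm0)\,\delta_g,\qquad\pi^\pm(U_g)\delta_{g'}=\delta_{gg'}.$$
These extend to representations of $\mathcal B$. To bound their norms, test a finite sum on vectors $\sum c_gU_gf$, with $f$ supported in a shrinking one-sided neighborhood of $x$.

Put $N=(x-\epsilon,x)$. For every $Z\in\mathcal B$, as $\epsilon\to0$,
$$\big\|1_NZ1_N-(\pi^-(Z)\delta_{\rm id},\delta_{\rm id})1_N\big\|\to0,\qquad\|1_{\pm N}Z1_{\mp N}\|\to0.\tag{6}$$
For finite sums this follows from genericity of $x$, and in general by approximation.

Let $\iota$ denote periodic extension to a large bounded interval. Put $E_i=\Delta_iRU_{g_i}$ and $F_i=U_{g_i}^{-1}\iota$, keeping only the finitely many relevant terms of $R$. Define
$$C_{ij}=(\pi^-(F_iV_u^{-1}E_j)\delta_{\rm id},\delta_{\rm id}).$$
If $e$ is the projection onto $\delta_{\rm id}$, then
$$\pi^+(V_u)-\pi^-(V_u)=\sum_i\pi^-(E_i)\,e\,\pi^-(F_i).$$
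Both operators on the left are invertible between the same spaces. Hence $\det(1+C)\ne0$.

Choose a path $h:[-1,0]\to\mathbb C$ from 0 to 1 along which $\det(1+hC)\ne0$. Let $h_\epsilon(\omega)=h((\omega-x)/\epsilon)$ on $N$, and zero elsewhere. Add $\sum_i\Delta_i\,h_\epsilon\circ g_i^{-1}$ and its mirror image to $u$. This removes the jumps in $\pm Gx$ and creates no others.

The operator $V_u$ changes by $\sum_iE_iM_{h_\epsilon}F_i$ and its mirror image. In general, for invertible $V$, the operator $V+EF$ is invertible exactly when $1+FV^{-1}E$ is. By (6), the latter operator here differs by $o(1)$ from the direct sum of $1+h_\epsilon C$ and its mirror image. That sum has a uniformly bounded inverse, so small $\epsilon$ will do. ∎

### 4.3 An Abstract Solution

Fix integers $K\ge1$ and $d$ with $\beta=a^{-d}K\in(v/2,av/2)$. Fix a generic $t\in(0,\frac14)$ so small that the following intervals are nonempty:
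$$X=[t,1-t],\quad Y_0=(-t,t),\quad Y_1=[\tfrac v2+t,\ \beta-a^{-d}t),\quad Y_2=[\beta+a^{-d}t,\ \tfrac{av}2+at).$$
Put $Y=Y_0\cup\pm Y_1\cup\pm Y_2$. The next lemma is the only step of the synthesis that uses (F2).

**Lemma 4.2** *Some finite sum $Q$ of operators $M_\varphi U_g$, with $\varphi$ regular, maps $\mathcal H(X)$ isomorphically onto $\mathcal H(Y)$ and satisfies $JQ=QT_1J$.*

*Proof.* Write $\sim$ for equivalence of projections over $\mathcal B_{\mathbb R}$. For generic $y>0$ let $r_y=1_{(-y,y)}$. Conjugation by $U$ preserves equivalence classes. Hence $r_{ay}\sim r_y$, and (1) gives $[\Pi]=0$ in $K_0(\mathcal B_{\mathbb R})$. By (5),
$$1_{\pm(\gamma-y,\gamma+y)}\sim r_y\oplus r_y\qquad(\gamma\in\Gamma,\ \gamma>y).\tag{7}$$

Periodic extension followed by multiplication by $u_0$ identifies $\mathcal H(X)$ with the range of $p=\Pi-r_t$. This identification carries $T_1J$ to $J$. With $w=v/2+t$, put
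$$q=1_Y=r_t+r_{aw}-r_w-1_{\pm(\beta+a^{-d}Y_0)}.$$
Then $[p]=[q]=-[r_t]$. The $r_{a^nt}$ form an approximate unit, so $p\oplus r_t^{\oplus k}\sim q\oplus r_t^{\oplus k}$ for some $k$.

By (7) and dilation, the indicator of any pair of opposite intervals dominates a copy of $r_t^{\oplus k}$. Applying this to $e=r_{at}-r_t$ gives $p\oplus e\sim q\oplus e$. It also shows that $p$ and $q$ each dominate a copy of $r_t$. Since $r_t\oplus e\sim r_{at}\sim r_t$, we obtain
$$p\sim p\oplus e\sim q\oplus e\sim q.$$

Approximate the resulting unitary $\mathcal H(X)\to\mathcal H(Y)$ by a finite sum $Q'=1_YQ'1_X$. Then $Q=\frac12(Q'+JQ'T_1J)$ is as required. ∎

### 4.4 Linking Empty Rows to Empty Columns

Let $Y^*\subset(0,\infty)$ be a compact interval and let $\epsilon>0$. A *route* consists of integers $n_1,\dots,n_r$, with $r\ge1$, and nonnegative numbers $\xi_0=0,\xi_1,\dots,\xi_r$ such that:

* $\xi_i-\xi_{i-1}\in a^{n_i}\mathbb Z$;
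* the sets $\{|\omega-K|:\omega\in a^{-n_i}(Y^*+\xi_i)\}$, for $1\le i\le r$, are pairwise disjoint subsets of $(0,\epsilon)$.

The intervals $a^{-n_i}(Y^*+\xi_i)$ are its *passes*. Lemma A.1 shows that the endpoints $\xi_r$ of routes are dense modulo 1. We always choose a new route with its passes nearer to $K$ than all earlier passes.

Suppose the passes are plain. Let $I\subset Y^*$ be an interval of empty rows such that the columns $I+\xi_r$ are empty. Delete the entries on $a^{-n_i}(I+\xi_i)$ for $1\le i\le r$. Set $u=1$ on $a^{-n_{i+1}}(I+\xi_i)$ for $0\le i\le r$, where $n_{r+1}=0$. Every row and column involved now has one plain entry. We say that the rows $I$ have been *linked* to the columns $I+\xi_r$.

**Lemma 4.3** *Let $c\in\mathbb R$ and let $\Lambda\subset(0,\infty)$ be a nonempty open interval. There are $\ell\in\Lambda\cap\Gamma$ and two routes which, if their passes are plain, link any empty rows $[y,y+\ell)\subset Y^*$ to empty columns $[y+c,y+c+\ell)$. If $y$ and $y+c$ are generic, so are all the new jump points.*

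*Proof.* Choose routes whose endpoints are congruent modulo 1 to $c+\ell_1$ and $c-\ell_2$, where $\ell_1,\ell_2>0$ and $\ell=\ell_1+\ell_2\in\Lambda$. Then $\ell\in\Gamma$. Use the first route on $[y,y+\ell_2)$ and the second on $[y+\ell_2,y+\ell)$. The columns reached are $[y+c+\ell_1,y+c+\ell)$ and $[y+c,y+c+\ell_1)$. All endpoints lie in the $G$-orbits of $\pm y$ and $\pm(y+c)$. ∎

Negative rows are handled by reflection. A row interval may be replaced by any dilate, so the two lengths need only agree up to a power of $a$.

### 4.5 Synthesis Algorithm

The idea is to fill almost all of the matrix with plain entries. What remains is a small copy of the problem solved by $Q$, and we implement $Q$ there as a Schur complement.

Choose a small $\kappa>0$ with $(1-\kappa)/2\in\mathbb Z+a\mathbb Z$, which is possible since $a$ is irrational. The constants $C$ and $H$ below do not depend on $\kappa$.

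**Step I (Initial entries).** Set $u(K+z)=\theta(z)$ for $z\in\kappa Y_0$, together with the mirror image, and $u=0$ elsewhere. Call these rows and columns the *zone*.

The continuous function $\theta$, with $\theta(z)^2+\theta(-z)^2=1$, will be fixed at the end so that $\theta(z)=1$ whenever $K+z$ lies in a pass. This is possible because the finitely many passes form a compact set disjoint from its reflection about $K$. Each pass is then plain at the time it is used.

On the zone, $V_u$ is the first column of (5). The second column identifies the orthogonal complement of its range, within the zone rows, with $\mathcal H(\kappa Y_0)$. That column vanishes on the rows of the passes, so linking does not affect this complement.

The empty columns are $[\kappa t,1-\kappa t]$. Reserve among them the interval
$$\kappa X+(1-\kappa)/2.\tag{8}$$
What remains is an interval of length $(1-\kappa)/2$ and its mirror image.

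The empty positive rows are
$$[\tfrac v2+\kappa t,\ \beta-\kappa a^{-d}t)\quad\text{and}\quad[\beta+\kappa a^{-d}t,\ \tfrac{av}2+\kappa at).$$
Reserve their initial segments
$$\kappa Y_1+(1-\kappa)v/2,\qquad\kappa Y_2+(1-\kappa)\beta.\tag{9}$$
The translations in (8) and (9) lie in $\Gamma$. The two remaining row intervals have lengths $(1-\kappa)(\beta-v/2)$ and $(1-\kappa)(av/2-\beta)$. These also lie in $\Gamma$, and their sum is $(1-\kappa)/2$.

**Step II (Plain entries).** Divide the remaining column interval into two parts of these lengths. This gives two pairs, each consisting of columns $[x,x+\ell)$ and rows $[y,y+\ell)$.

For each pair choose $\gamma\in\mathbb Z+a\mathbb Z$ with $0<x+\gamma-y<\ell$. The translations $\gamma$ and $\gamma-\ell$ carry two complementary parts of the column interval onto two complementary parts of the row interval. We now have four pairs with generic endpoints, each related by a translation in $\Gamma$.

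By Lemma 4.3, link each pair except for end pieces of length less than $\kappa$. Call the eight row intervals and eight column intervals so filled, with their mirror images, *main*. They cover all rows and columns outside at most $C$ intervals of length at most $C\kappa$. The entry in a main row has its column in the zone, and the entry in a main column has its row in the zone.

Define an operator $\Xi$ supported on the empty columns as follows.

* On each end piece, $\Xi$ is the given translation onto the corresponding empty rows.
* On (8), $\Xi$ is $Q$ rescaled by $\omega\mapsto\kappa\omega$. Its output is placed in the rows (9), their mirror images, and the complement $\mathcal H(\kappa Y_0)$ of Step I.

Now $V_u$ is isometric on the nonempty columns, and $\Xi$ maps the empty ones isomorphically onto the orthogonal complement of its range. Thus $V_u+\Xi$ is invertible. Also, $\Xi$ commutes with $J$.

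Rescaling replaces each translation $\gamma$ in $Q$ by $\kappa\gamma$. Using $RU=R$, and averaging with the mirror image, we can therefore write $\Xi$ as a sum of at most $C$ operators
$$c\mapsto R\,T_\gamma(\varphi c),\qquad\gamma=\sum_{|j|\le H}k_ja^j,\quad k_j\in\mathbb Z,\tag{10}$$
and their mirror images. Here $\varphi$ is regular and supported in an interval $I$ with generic endpoints and length at most $C\kappa$. Neither $I$ nor $\gamma$ depends on $\theta$. The integers $k_j$ may grow as $\kappa\to0$, but the range of exponents does not.

Let $I^*$ have the same left endpoint as $I$ and twice its length. For small $\kappa$, the interval $I^*+\gamma$ lies in $\{1/C\le|\omega|\le C\}$.

**Step III (Auxiliary rows and columns).** For each term (10), choose an integer $h>H$ with $a^h$ irrational, and integers $M_1,\dots,M_4$. Let $x_0,\dots,x_p=\gamma$ be the partial sums of the list
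$$M_1,\quad M_2a^h,\quad\{k_ja^j:k_j>0\},\quad M_3a^{h+1},\quad M_4a^{h+2},$$
$$-M_1,\quad-M_2a^h,\quad\{k_ja^j:k_j<0\},\quad-M_3a^{h+1},\quad-M_4a^{h+2}.$$
Let $m_i$ be the exponent of $a$ in the step $x_i-x_{i-1}$.

We claim that, for small $\kappa$, the choices can be made so that the
$$\text{rows }I^*+x_i\ \ (0\le i<p)\qquad\text{and columns }a^{-m_i}(I^*+x_i)\ \ (1\le i\le p)\tag{11}$$
each lie in one main interval and are pairwise disjoint, over all terms and their mirror images.

*The last columns.* These are $a^{-h-2}(I^*+\gamma)$. Fix, independently of $\kappa$, a long finite list of allowed values $h$ for which the intervals $a^{-h-2}[1/C,C]$ are disjoint subsets of $(0,\frac12)$. For small $\kappa$, all but boundedly many lie inside main intervals. Assign different such values to different terms.

*The rows.* Let $M$ be the vector of the integers $M_j$ of all terms. For $i<p$, the number $x_i$ is a constant plus a nonzero linear form in $M$ with nonnegative coefficients. Two of these forms are either nonproportional or equal. When they are equal, the constants differ by at least $a^{-H}$, because the steps between them have one sign. For small $\kappa$ this exceeds $|I^*|$.

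Choose a positive real vector $M^*$ at which distinct forms take values in distinct rows. Multiply it by a scalar so that all these rows are interior to main intervals. This is possible because the excluded scalars have logarithmic measure $O(\kappa)$ modulo $\log a$. The claim for rows now holds for all $M\in a^n\mathcal Q$, where $\mathcal Q$ is a small cube about $M^*$ and $n$ is large.

*The other columns.* For a given term put $\sigma=M_1+M_2a^h$ and $\tau=M_3a^{h+1}+M_4a^{h+2}$. We have $a^{-m_i}x_i\equiv a^{-m_i}x_{i-1}$ modulo 1. Hence, up to constants and modulo 1, the positions of these columns are, in order,
$$a^{-h}\sigma,\quad a^{-j}\sigma,\quad a^{-h-1}\sigma,\quad a^{-h-2}(\sigma+\tau),\quad\sigma+\tau,\quad a^{-h}\tau,\quad a^{-j}\tau,\quad a^{-h-1}\tau.$$
Each position, and each sum or difference of two of them, is a nonzero linear form in the $\sigma$'s and $\tau$'s. Since $a^h$ and $a$ are irrational, such a form has an irrational coefficient as a form in $M$. By Weyl's theorem it is equidistributed modulo 1 over the integer points of $a^n\mathcal Q$ as $n\to\infty$. The proportion of points violating the claim is therefore $O(\kappa)+o(1)$, which is less than 1. This proves the claim.

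**Step IV (Implementing $\Xi$).** For each term and each $0\le i<p$, we install plain entries on
$$a^{-m_{i+1}}(I_i+x_i),$$
where $I_i$ is an interval with $I\subset I_i\subset I^*$. To do so, first delete the old plain entries in these rows and columns. By (11) and Step II, all the deleted sets are disjoint.

Each installation leaves one interval of empty rows and one of empty columns, both in the zone. Their lengths are $|I_i|$ times powers of $a$. Their left endpoints are generic and do not depend on $|I_i|$. Use Lemma 4.3 to choose $|I_i|$ and to link them.

No further routes are needed, so we now fix $\theta$. The installations have only rearranged plain entries. Thus $V_u+\Xi$ is still invertible.

Finally, for each term, add to $u$ the function $\varphi(\cdot-x_0)$, and the constant $-1$ on each interval $a^{-m_i}(I+x_i)$ with $1\le i\le p$. Add the mirror images too. For $\omega\in I$ put
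$$c_i(\omega)=(U^{m_i}c)(\omega+x_i)=(U^{m_i}c)(\omega+x_{i-1}).$$
These are the inputs in the auxiliary columns. The auxiliary rows $I+x_0,\dots,I+x_{p-1}$ receive exactly
$$\varphi c+c_1,\qquad c_2-c_1,\qquad\dots,\qquad c_p-c_{p-1},$$
and the rows $I+\gamma$ receive the additional contribution $-c_p$.

The block from auxiliary columns to auxiliary rows is triangular with unit diagonal. Eliminating it replaces $-c_p$ by $\varphi c$, which is the operator (10). The Schur complement is therefore the previous operator $V_u+\Xi$ with its plain auxiliary block removed. Hence the new $V_u$ is invertible.

The new $u$ is regular, vanishes near 0, and satisfies $Ju=u$. Lemma 4.1 makes it continuous. Its inverse transform is then real and well localized, so statement 2 holds. This completes the proof of Theorem 2.1. ∎

## 5 Conclusions and Discussion

We have shown that the arithmetic of the dilation stepsize decides whether a real, well-localized affine frame with one generator can be nonredundant.

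This bears on the training problem of [16]. For least squares in $L^2(\mathbb R)$, the matrix of the normal equations is a finite section of the Gram matrix of the $\psi_{mn}$. If $a$ is feasible, a single finite real network makes all these matrices uniformly well conditioned. If $a$ is not feasible, then for every frame generated by such a network the smallest eigenvalue tends to zero as the index sets increase to $\mathbb Z^2$.

The proof gives no bound on the number of sigmoids or on the Riesz constants, since $Q$ is obtained abstractly. We have not treated several generators or higher dimensions.

## Appendix

### A Density of Routes

We use the theorem of Hardy and Pisot [6, Chapter VIII]: if $a>1$ is algebraic and $\operatorname{dist}(\lambda a^n,\mathbb Z)\to0$ for some $\lambda\ne0$, then $a$ is an algebraic integer whose other conjugates lie in the open unit disc.

**Lemma A.1** *Let $a>1$ be irrational and algebraic. For every integer $K\ge1$, every $Y^*=[y_0,y_1]\subset(0,\infty)$ and every $\epsilon>0$, the endpoints of routes are dense modulo 1.*

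*Proof.* For all large $n$, a route ending at $\xi$ can be extended by the step $Ka^n$. Its new pass is $K+a^{-n}(Y^*+\xi)$. Starting from $\xi=0$ shows that routes exist.

The closure of the set of endpoints modulo 1 is thus invariant under addition of limit points of $Ka^n$. A closed subsemigroup of the circle is a subgroup, so we are done unless these limit points lie in a finite subgroup.

In that case the Hardy–Pisot theorem applies. Write $a^n=t_n+\delta_n$, where $t_n\in\mathbb Z$ is the trace. We have $\delta_n\ne0$ for $n\ge1$, since otherwise all conjugates would have modulus $a$. The $\delta_n$ satisfy a linear recurrence whose roots lie in the open unit disc. Hence there is $L$ such that any $L$ consecutive terms include two whose moduli have ratio greater than $4y_1/y_0$.

Extend a route by $Ka^{n+j}$ at level $n+j$, and then by $-K(t_j-1)a^n$ at level $n$. The two new passes are
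$$K+a^{-n-j}(Y^*+\xi),\qquad K+K\delta_j+a^{-n}(Y^*+\xi).$$
For large $n$ and $j$ this is again a route, unless
$$-K\delta_j\in a^{-n}\big[\tfrac12(y_0+\xi),\ 2(y_1+\xi)\big].$$
By the choice of $L$, this cannot happen for $L$ consecutive values of $j$. Modulo 1, the endpoint changes by
$$K\delta_{n+j}-K(t_j-1)\delta_n.$$

Fix $\rho>0$, and restrict $n$ to an infinite set on which $\delta_n$ has one sign. Since $t_j\sim a^j$, for large $n$ there are $L$ consecutive values of $j$ with
$$a^{-L-1}\rho\le K(t_j-1)|\delta_n|\le\rho,$$
and these values tend to infinity with $n$. Thus every route can be extended so that its endpoint moves in a fixed direction by an amount between $\frac12a^{-L-1}\rho$ and $2\rho$. Repeating this gives a $2\rho$-dense set of endpoints. ∎
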